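\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\algn}[1]{\textsf{#1}}

\title{Cascade: The Near-Optimal Rate of Distributed Optimization for Every Schedule of Compression and Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed optimization, compression and client sampling both limit what the server learns in a communication round. Their theory is well understood when this limit is the same in all rounds. We treat the general case, in which the server receives $s_t$ values per coordinate in round $t$, for an arbitrary schedule $s_1,\ldots,s_T$. For smooth strongly convex functions with condition number $\kappa$, we prove that the best achievable error is $\exp(-\cH/\sqrt{\kappa})$, up to logarithmic factors in the exponent. Here $\cH$ is a truncated Hausdorff content, in dimension $1/2$, of the set of partial sums of the schedule. One algorithm, Cascade, attains this rate on every schedule, without knowing it in advance. The lower bound allows local training. It holds for zero-respecting methods with data-independent sparsification, and for arbitrary randomized first-order methods with client sampling. We deduce the optimal total cost for every way of pricing a round by its size. We also obtain a method that is near-optimal at once in rounds, uplink communication and client participations. With $n\le\kappa$ clients, it needs about $\sqrt n$ times fewer participations than the previous methods with optimal uplink communication.
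\end{abstract}

\section{Introduction}

In Federated Learning (FL), many clients train a common model by exchanging messages with a server \cite{mcm17,kai21}. These exchanges are expensive in several ways. Every round has a latency, uploads are slow, and every participating device has to wake up, download the model and compute. Three remedies are in common use: \emph{local training} (LT) between the rounds, \emph{communication compression} (CC), and \emph{partial participation} (PP).

Condat, Agarsk\'y and Richt\'arik \cite{con22} combined the first two in \algn{CompressedScaffnew}. Their compressor is a random binary mask, designed so that every coordinate of the model is reported by exactly $s$ clients. Their analysis treats the coordinates separately and sees the mask only through $s$. So this one number describes both CC and PP \cite{tamuna}. They then tune $s$ to minimize a given communication cost.

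There is no reason for $s$ to be constant. The available bandwidth and the number of available devices vary over time, and a designer may prefer a mix of cheap and expensive rounds. This leads to the question studied here: \emph{given an arbitrary sequence $s_1,\ldots,s_T$, how accurately can the problem be solved?} We answer it with a formula. The order of the rounds matters, and the most economical schedules resemble a Cantor set.

\subsection{Formalism}

A server and $n\ge2$ clients solve
\begin{equation}
\operatorname*{minimize}_{x\in\mathbb{R}^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).\label{eqpro}
\end{equation}
The function $f_i$ of client $i\in[n]:=\{1,\ldots,n\}$ is $L$-smooth and $\mu$-strongly convex, with $\kappa:=L/\mu\ge2$. No similarity between the functions is assumed. We write $x^\star$ for the solution and $F(x):=f(x)-f(x^\star)$. An algorithm started at $x^0$ has \emph{accuracy} $\epsilon$ if its output satisfies $\E F(\hat x)\le\epsilon F(x^0)$. The notations $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide logarithmic factors in $n$, $\kappa$ and $\epsilon^{-1}$.

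\subsection{Time-Varying Communication Regime}

\textbf{Schedules.} A \emph{slot} is a budget of $d$ reals sent to the server, enough for one value per coordinate. A \emph{schedule} is a deterministic sequence $\bs=(s_1,\ldots,s_T)$ of positive integers, where $s_t$ is the number of slots in round $t$. If a cohort of $m_t$ clients shares these slots evenly, each of them sends at most $\lceil s_td/m_t\rceil$ reals. The case $m_t=s_t$ is PP without compression, that is, minibatching. The case $m_t=n$ is CC with full participation.

\smallskip\noindent\textbf{Complexities.} Following \cite{con22}, UpCom is the sum over the rounds of the length of the longest client message, DownCom is the number of reals broadcast, and $\mathrm{TotalCom}=\mathrm{UpCom}+c\cdot\mathrm{DownCom}$ for some $c\in[0,1]$. We also count the participations, $\mathrm{Part}:=\sum_t m_t$.

\subsection{Communication Efficiency in FL: State of the Art}

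\begin{table}[t]
\centering
\caption{Complexities when $n\le\min(\kappa,d)$, up to logarithmic factors. The compressed methods are tuned for UpCom.}\label{tab1}
\smallskip
\begin{tabular}{lccc}
\toprule
Algorithm&Rounds&UpCom&Part\\
\midrule
\algn{Scaffnew} \cite{mis22}&$\sqrt\kappa$&$d\sqrt\kappa$&$n\sqrt\kappa$\\
\algn{CompressedScaffnew} \cite{con22}&$\sqrt{n\kappa}$&$d\sqrt{\kappa/n}$&$n\sqrt{n\kappa}$\\
\algn{ADIANA} \cite{li20,he23}&$\sqrt\kappa$&$d\sqrt{\kappa/n}$&$n\sqrt\kappa$\\
minibatch \algn{Katyusha} \cite{all18}&$\sqrt\kappa$&$d\sqrt\kappa$&$\sqrt{n\kappa}$\\
\algn{Cascade} (Theorem~\ref{theo4})&$\sqrt\kappa$&$d\sqrt{\kappa/n}$&$\sqrt{n\kappa}$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Algorithms}

\algn{Scaffnew} \cite{mis22} uses LT to converge in $\widetilde{\mathcal O}(\sqrt\kappa)$ uncompressed rounds. With $s$ slots per round, \algn{CompressedScaffnew} and its extension to PP, \algn{TAMUNA} \cite{tamuna}, need $\widetilde{\mathcal O}(\sqrt{n\kappa/s}+n/s)$ rounds. Later methods allow general unbiased compressors \cite{locodl} and downlink compression \cite{tyu23,bicolor}. With momentum, the number of rounds becomes
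\begin{equation}
\widetilde{\mathcal O}\Big(\sqrt\kappa+\frac{n+\sqrt{n\kappa}}{s}\Big).\label{eqconst}
\end{equation}
This is achieved by \algn{ADIANA} \cite{li20,he23} for CC and by minibatch \algn{Katyusha} \cite{all18} for PP. As Table~\ref{tab1} shows, each of these two methods loses a factor $\sqrt n$ in one resource.

\subsubsection{Lower Bounds}

Lower bounds are known for the number of rounds \cite{arj15}, for the total number of oracle calls \cite{woo16}, and for a fixed compression level \cite{he23}. A constant cap on participation is studied under Hessian similarity in \cite{wan26}. For stochastic gradients of bounded variance, there are bounds in terms of the depth and size of a computation graph \cite{woo18}, and bounds for time-varying computing speeds \cite{tyu25a}. We are not aware of a result giving the optimal rate for \eqref{eqpro} under a general schedule, even without compression.

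\section{Goals, Challenges, Contributions}

Our goal is to find the best rate for each schedule. It is governed by the following quantity.

\begin{definition}
Let $\sigma_t:=s_1+\cdots+s_t$. A \emph{cover} is a family of intervals of integers, each with at most $n$ elements, whose union contains $\sigma_1,\ldots,\sigma_T$. An interval with $b$ elements has \emph{weight} $\sqrt{\min(b,\kappa)}$. The \emph{content} $\cH(\bs)$ is the least total weight of a cover.
\end{definition}

Apart from the truncations at $n$ and $\kappa$, this is the discrete Hausdorff content of dimension $1/2$ \cite{mat95}. The exponent has a simple explanation. Information held by a fraction $1/b$ of the clients takes about $b$ slots to reach the server. It contributes a curvature of at most $L/b$ to $f$, so an accelerated method can do without it for about $\sqrt b$ steps, and no longer.

Our contributions are the following.
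\begin{enumerate}
\item The best accuracy for the schedule $\bs$ is $\exp(-\cH(\bs)/\sqrt\kappa)$, up to logarithmic factors in $n$ and $\kappa$ in the exponent (Theorems~\ref{theo1} and~\ref{theo2}). The algorithm learns $s_t$ only when round $t$ starts.
\item If a round with $s$ slots has an arbitrary price $\phi(s)$, we determine the optimal total price, up to logarithmic factors (Theorem~\ref{theo3}).
\item The three best complexities in Table~\ref{tab1} can be achieved together. A schedule that takes a bounded number of values loses a polynomial factor (Theorem~\ref{theo4}).
\end{enumerate}

The difficulty is that most rounds may have very few slots. The server must then reuse old gradient estimates, at all time scales. A reused estimate is correlated with the iterates it has influenced, so it is no longer unbiased, and momentum amplifies its error.

We combine three ingredients. The gradient estimate is a telescoping sum over nested reference points, as in the nonconvex method of Zhou, Xu and Gu \cite{zho20}. The iterate is pulled toward each reference point, which is the negative momentum of Allen-Zhu \cite{all18} applied at every scale. Finally, recent gradients are slightly overweighted, again at every scale. This last device is related to optimistic online learning \cite{rak13}. It bounds the oscillations of the iterates, and hence the effect of the correlations.

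\section{Proposed Algorithm \algn{Cascade}}

The algorithm has levels $j=0,\ldots,J$, where
\[
J:=\lceil\log_4\min(n,\kappa)\rceil,\qquad b_j:=4^j\ \text{ for }j<J,\qquad b_J:=n.
\]
It runs in epochs of $K$ steps, where $K$ is the smallest multiple of $2^J$ such that $K\ge88J\sqrt\kappa$. Since $2^J\le2\sqrt\kappa$, we have $K\le90J\sqrt\kappa$. The other parameters are
\[
\eta:=\frac{\sqrt\kappa}{24JL},\qquad \beta_j:=\frac{10\sqrt\kappa}{2^{j}},\qquad B:=1+\sum_{j=1}^J\beta_j,\qquad\gamma:=\frac{3\eta}{B}.
\]
One epoch is shown in Algorithm~\ref{alg1}. The first epoch starts from the initial point, and each later one starts from the output of the previous one.

\smallskip\noindent\textbf{Reference points.} A \emph{block} of level $j$ consists of $2^j$ consecutive steps, starting at a multiple of $2^j$. The one containing step $k$ starts at $\fl kj:=2^j\lfloor k/2^j\rfloor$. The reference point of level $j\ge1$ is the average of the iterates $y^l$ two blocks earlier:
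\begin{equation}
w_j^k:=2^{-j}\sum_{l=\fl kj-2^{j+1}}^{\fl kj-2^j-1}y^l.\label{eqw}
\end{equation}
At level $0$, we set $w_0^k:=x^k$.

\smallskip\noindent\textbf{Tasks.} For every level $j$ and every multiple $k\in[0,K)$ of $2^j$, there is a \emph{task} $(j,k)$. It needs $b_j$ slots and produces a vector $v_j^k$. It is \emph{open} during the steps $k'$ with $k-2^j<k'\le k$. By \eqref{eqw}, the points it uses are known by then. Its slots can be spread over several rounds.

The task $(J,k)$ collects the $nd$ entries of the vectors $\nabla f_i(w_J^k)$, in any fixed order, and returns $v_J^k:=\nabla f(w_J^k)$.

A task $(j,k)$ with $j<J$ uses the mask of \cite{con22}. Suppose that it gets $s$ slots in some round, and take any deterministic cohort size $m\in\{s,\ldots,n\}$. Consider the $d\times m$ binary template whose row $r$ has ones in the columns $s(r-1)+1,\ldots,sr$, modulo $m$. The columns are assigned to $m$ distinct clients, uniformly at random and independently of all other draws. Client $i$ sends the entries of
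\[
\nabla f_i(w_j^k)-\nabla f_i(w_{j+1}^k)
\]
marked in its column. There are at most $\lceil sd/m\rceil$ of them. When the task is finished, the server has $b_j$ values for each coordinate, and $v_j^k$ is their average. The clients keep no state between rounds.

\begin{algorithm}[t]
\caption{One epoch of \algn{Cascade}}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\bar x\in\mathbb{R}^d$. Set $S^0:=0$, and $y^l:=\bar x$ for $l<0$.
\FOR{$k=0,\ldots,K-1$}
\STATE $z^k:=\bar x-\eta S^k-\frac\eta J\sum_{j=1}^J\big(S^k-S^{\fl kj}\big)$
\STATE $x^k:=\frac1B\big(z^k+\sum_{j=1}^J\beta_jw_j^k\big)$
\REPEAT
\STATE run the next round $t$: give its $s_t$ slots to the open unfinished tasks, filling the lowest level first, and discard any that remain
\UNTIL{all tasks $(j,k)$ are finished}
\STATE $g^k:=\sum_{j=0}^Jv_j^{\fl kj}$,\quad $S^{k+1}:=S^k+g^k$,\quad $y^k:=x^k-\gamma g^k$
\ENDFOR
\STATE \textbf{output:} $\frac1K\sum_{k=0}^{K-1}y^k$
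\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{theo1}
Run \algn{Cascade} from $x^0$ on any schedule $\bs$. Let $\hat x$ be the output of the last epoch completed within the $T$ rounds, or $x^0$ if there is none. Then
\[
\E F(\hat x)\le2\exp\Big(-\frac{\cH(\bs)}{800J\sqrt\kappa}\Big)F(x^0).
\]
\end{theorem}

\begin{remark}
If $s_t=s$ for all $t$, an interval with $b$ elements contains at most $\lceil b/s\rceil$ of the $\sigma_t$. Hence $\cH\ge\frac T2\min\big(1,\frac sn\sqrt{\min(n,\kappa)}\big)$, and we recover \eqref{eqconst}.
\end{remark}

\subsection{A Matching Lower Bound}

We consider two classes of algorithms started at $x^0=0$. In both, the clients communicate only with the server, the amount of downlink communication is unlimited, and the server produces the output.

\smallskip\noindent\textbf{(A) Zero-respecting algorithms with data-independent masks.} In round $t$, the server requests at most $s_td$ pairs $(i,r)$. For each pair, it receives entry $r$ of a vector held by client $i$. The requests can be random and arbitrarily correlated, but they do not depend on the functions. Let $Z$ be the set of coordinates for which the server has received a nonzero value so far. The vectors of the server are supported in $Z$. Those of client $i$ are supported in the smallest set $Z_i\supseteq Z$ such that $\nabla f_i$ preserves the vectors supported in $Z_i$.

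This class allows any number of local gradient or proximal steps. It contains all the algorithms of Table~\ref{tab1}, with random sparsification in the case of \algn{ADIANA}. Restrictions of this kind are usual in lower bounds with compression \cite{he23,tyu25b}.

\smallskip\noindent\textbf{(B) Arbitrary randomized algorithms with client sampling.} In round $t$, the server selects $s_t$ clients, based on all it has seen in earlier rounds, and these clients send arbitrary messages. Any client can evaluate $f_i$ and $\nabla f_i$ at any time. We only require that there are at most $M$ evaluations in total, and that their arguments and the output have norm at most $\rho$. The numbers $M$ and $\rho$ are arbitrary.

\smallskip We define
\[
h:=1+\lceil\log_{16}\kappa\rceil,\qquad\Lambda:=5+\ln\max(1,n/\kappa),\qquad\Gamma:=64(h\Lambda+1).
\]

\begin{theorem}\label{theo2}
Let $\bs$ be any schedule. Consider an algorithm of class (A) with $d\ge2hT$, or of class (B) with $d$ large enough in terms of $\bs,n,\kappa,M,\rho$. Then there are $L$-smooth and $\mu$-strongly convex functions $f_1,\ldots,f_n$, with $0<\|x^\star\|\le2$, for which its output satisfies
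\[
\E F(\hat x)\ge\frac14\exp\Big(-\frac{\Gamma\,\cH(\bs)}{\sqrt\kappa}\Big)F(x^0).
\]
\end{theorem}

The exponents in Theorems~\ref{theo1} and~\ref{theo2} differ by a polylogarithmic factor that does not depend on the schedule. Since \algn{Cascade} does not use LT, it follows that LT cannot improve the worst-case exponent by more than this factor in these classes.

\subsection{Convergence in the Convex Case}

Suppose here that the $f_i$ are only convex and $L$-smooth, and that a solution lies within distance $R$ of $x^0$. Given $\epsilon\le LR^2$, we add $\frac{\epsilon}{2R^2}\|x-x^0\|^2$ to every $f_i$, so that $\kappa=1+LR^2/\epsilon$. This raises the optimal value by at most $\epsilon/2$, and the initial gap is at most $LR^2/2$. So Theorem~\ref{theo1} gives $\E F(\hat x)\le\epsilon$ on every schedule with $\cH\ge800J\sqrt\kappa\ln(2\kappa)$.

\section{Communication Complexity}

We now let the designer choose the schedule. We call a schedule \emph{$\epsilon$-sufficient} if some algorithm of class (A) or (B) achieves accuracy $\epsilon$ with it on all the instances of Theorem~\ref{theo2}, in a dimension allowed there.

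Suppose that a round with $s\in[n]$ slots has a price $\phi(s)>0$. The function $\phi$ is arbitrary, and can include latency, bandwidth, energy or server load. We set
\[
\bar\phi(b):=\min_{s\in[n]}\Big\lceil\frac bs\Big\rceil\phi(s),\qquad\Phi:=\max_{b\in[n]}\ \bar\phi(b)\max\Big(1,\sqrt{\frac\kappa b}\Big).
\]
Thus $\bar\phi(b)$ is the least price of $b$ slots bought in rounds of equal size.

\begin{theorem}\label{theo3}
There is a schedule on which \algn{Cascade} has accuracy $\epsilon$ at a total price of at most $90J(J+1)\,\Phi\,\lceil\log_2\epsilon^{-1}\rceil$. Conversely, if $\epsilon\le\frac14e^{-2\Gamma}$, every $\epsilon$-sufficient schedule with entries in $[n]$ has a total price of at least $\frac{\Phi}{4\Gamma}\ln\frac1{4\epsilon}$.
\end{theorem}

If $\phi$ is nondecreasing and subadditive, then $\bar\phi=\phi$, and the schedule can be chosen independently of $\phi$. It has one round with $b_j$ slots for each task $(j,k)$, in order of increasing $k$ and then $j$. We call it the \emph{Cantor schedule}: about a fraction $2^{-j}$ of its rounds have $4^j$ slots, like the gaps of a Cantor set of dimension $1/2$. This single schedule is near-optimal for all such prices.

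\begin{theorem}\label{theo4}
(i) Run \algn{Cascade} on the Cantor schedule with cohorts of size $m_t=\lceil\sqrt{ns_t}\rceil$. It has accuracy $\epsilon$ after $\mathcal O(J\sqrt\kappa\log\epsilon^{-1})$ rounds, with
\begin{align*}
\mathrm{TotalCom}&=\mathcal O\Big(J^2\Big(d\sqrt{\frac\kappa n}+d+\sqrt\kappa+c\,d\sqrt\kappa\Big)\log\epsilon^{-1}\Big),\\
\mathrm{Part}&=\mathcal O\big(J^2(n+\sqrt{n\kappa})\log\epsilon^{-1}\big),
\end{align*}
and at most two gradient evaluations per participation.

(ii) Let $n\le\kappa$ and $\epsilon\le\frac14e^{-2\Gamma}$. If an $\epsilon$-sufficient schedule takes at most $q$ distinct values, then any choice of cohorts delivering $s_td$ reals in each round $t$ has
\[
\mathrm{UpCom}\cdot\mathrm{Part}\ge\frac{d\kappa\,n^{1/(2q)}}{8\Gamma^2}\ln^2\frac1{4\epsilon}.
\]
\end{theorem}

Theorem~\ref{theo3} with $\phi(s)=1$, $\lceil sd/n\rceil$ and $s$ shows that the rounds, UpCom and Part in (i) are each near-optimal. In the regime of Table~\ref{tab1}, the product in (ii) is $\widetilde{\mathcal O}(d\kappa)$ for \algn{Cascade}, and $\widetilde\Omega(d\kappa\sqrt n)$ for every constant schedule.

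For example, let $n=d\le\kappa$, and suppose that each connection takes the server one unit of time, so that the cost is $\mathrm{UpCom}+\mathrm{Part}$. \algn{Cascade} still has the doubly accelerated complexity $\widetilde{\mathcal O}(\sqrt{d\kappa})$, which was obtained in \cite{con22} for UpCom alone. Every constant schedule costs $\widetilde\Omega(d^{3/4}\sqrt\kappa)$.

\begin{remark}
The order of the rounds matters. Let $n\le\kappa$ and consider one epoch of the Cantor schedule. An interval with at most $b_j$ elements contains fewer than $2^{j+1}$ of the $\sigma_t$, so $\cH\ge K/4$. Now sort the same rounds by increasing size. Covering those with $s_t\le\sqrt n$ by intervals of $n$ elements, and the others by singletons, gives $\cH\le\sqrt n+4Kn^{-1/4}$.
\end{remark}

\section{Conclusion}

The value of a communication schedule for smooth strongly convex optimization is its content in dimension $1/2$, up to logarithmic factors, and one algorithm extracts this value from every schedule. Our study is theoretical, and the constants are not optimized. We do not know which of the logarithmic factors are necessary. Our lower bound also leaves out data-dependent compressors such as top-$k$, and it is open whether they can do better on some schedules.

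\appendix

\section{Proof of Theorem~\ref{theo1}}

We show that every epoch halves the error, and that the rounds of an epoch have bounded content.

\subsection{Progress in One Epoch}

\begin{lemma}\label{lem1}
For every schedule and input $\bar x$, the output $x^+$ of Algorithm~\ref{alg1} satisfies $\E F(x^+)\le\frac12F(\bar x)$.
\end{lemma}

\begin{proof}
Sums over $k$ run from $0$ to $K-1$. For $j<J$, we define the error
\[
e_j^k:=v_j^{\fl kj}-\big(\nabla f(w_j^k)-\nabla f(w_{j+1}^k)\big),
\]
and we set $e^k:=\sum_{j<J}e_j^k$. The points $w_j^k$ and $w_{j+1}^k$ are constant on each block of level $j$. By telescoping, $g^k=\nabla f(x^k)+e^k$. With $D(w,x):=f(w)-f(x)-\langle\nabla f(x),w-x\rangle$, we define
\[
P_j:=2^{-j}\sum_k\E D(w_j^k,x^k),\qquad Q_j:=2^j\sum_k\E\|e_j^k\|^2,\qquad V_j:=\sum_I\E\Big\|\sum_{k\in I}g^k\Big\|^2,
\]
where $I$ ranges over the blocks of level $j$. Note that $P_0=0$. Let $P:=\sum_{j\le J}P_j$, $Q:=\sum_{j<J}Q_j$ and $V:=\sum_{j\le J}V_j$.

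\smallskip\noindent\emph{Step 1: the errors.} Let $\mathcal F_k$ be the $\sigma$-algebra generated by the random draws of all tasks $(j,k')$ with $k'<k$. Then $z^k$ and all the $w_j^k$ are $\mathcal F_k$-measurable. The allocation of slots depends only on the schedule, so the draws of task $(j,k)$ are independent of $\mathcal F_k$.

When a task of level $j<J$ gets $s$ slots, each coordinate is reported by a uniformly random set of $s$ clients. If the clients hold the values $\xi_1,\ldots,\xi_n$ for this coordinate, the sum of the reports has mean $\frac sn\sum_i\xi_i$ and variance at most $\frac sn\sum_i\xi_i^2$. Summing over the rounds of the task and over the coordinates, we get $\E[e_j^k\mid\mathcal F_{\fl kj}]=0$ and
\[
\E\|e_j^k\|^2\le\frac1{4^jn}\sum_{i=1}^n\E\|\nabla f_i(w_j^k)-\nabla f_i(w_{j+1}^k)\|^2\le\frac{4L}{4^j}\,\E\big[D(w_j^k,x^k)+D(w_{j+1}^k,x^k)\big].
\]
The second inequality follows by inserting $\nabla f_i(x^k)$ and using the standard bound $\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(x)\|^2\le2LD(w,x)$. Hence $Q_j\le4L(P_j+2P_{j+1})$. Also, $\|e^k\|^2\le2\sum_j2^j\|e_j^k\|^2$ by the Cauchy--Schwarz inequality. Therefore
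\begin{equation}
Q\le12LP,\qquad\sum_k\E\|e^k\|^2\le2Q.\label{eqa1}
\end{equation}

\noindent\emph{Step 2: the sequence $z^k$.} For every interval $I$ of steps starting at $k_0$,
\[
\sum_{k\in I}\langle g^k,S^k-S^{k_0}\rangle=\frac12\Big\|\sum_{k\in I}g^k\Big\|^2-\frac12\sum_{k\in I}\|g^k\|^2.
\]
We apply this to the whole epoch and to every block:
\begin{align}
\sum_k\E\langle g^k,z^k-x^\star\rangle&=\E\Big[\langle S^K,\bar x-x^\star\rangle-\frac\eta2\|S^K\|^2\Big]+\frac\eta2V_0-\frac\eta{2J}\sum_{j=1}^J(V_j-V_0)\notag\\
&\le\frac{\|\bar x-x^\star\|^2}{2\eta}+\frac{3\eta}2V_0-\frac\eta{2J}V.\label{eqa2}
\end{align}

\noindent\emph{Step 3: the correlations.} For $j<J$, let $\Delta_j^k:=S^{\fl kj}-S^{\fl k{j+1}}$. This vector is either zero or the sum of the $g^l$ over the block of level $j$ preceding that of $k$. So $\sum_k\E\|\Delta_j^k\|^2\le2^jV_j$. The definition of $z^k$ can be rewritten as
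\[
z^k=\bar x-\eta S^{\fl kJ}-\eta\sum_{j'<J}\Big(2-\frac{j'}J\Big)\Delta_{j'}^k.
\]
Replacing $k$ by $\fl kj$ cancels the terms with $j'<j$ and leaves the others unchanged. Thus $\|z^k-z^{\fl kj}\|\le2\eta\sum_{j'<j}\|\Delta_{j'}^k\|$. By Step~1, $\E\langle e_j^k,z^{\fl kj}-x^\star\rangle=0$. Using the Cauchy--Schwarz inequality twice,
\begin{align}
-\sum_k\E\langle e^k,z^k-x^\star\rangle&=-\sum_{j<J}\sum_k\E\langle e_j^k,z^k-z^{\fl kj}\rangle\notag\\
&\le2\eta\sum_{j'<j<J}2^{(j'-j)/2}\sqrt{Q_jV_{j'}}\le2\eta\sqrt{QV}\sum_{p\ge1}2^{-p/2}\notag\\
&\le5\eta\sqrt{QV}\le\frac\eta{2J}V+\frac{25}2\eta JQ.\label{eqa3}
\end{align}
When we add \eqref{eqa2} and \eqref{eqa3}, the terms in $V$ cancel:
\begin{equation}
\sum_k\E\langle\nabla f(x^k),z^k-x^\star\rangle\le\frac{\|\bar x-x^\star\|^2}{2\eta}+\frac{3\eta}2V_0+\frac{25}2\eta JQ.\label{eqa4}
\end{equation}

\noindent\emph{Step 4: the function values.} We have $z^k-x^k=\sum_{j\ge1}\beta_j(x^k-w_j^k)$. By convexity and the definition of $D$,
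\[
\langle\nabla f(x^k),z^k-x^\star\rangle\ge BF(x^k)-\sum_{j=1}^J\beta_jF(w_j^k)+\sum_{j=1}^J\beta_jD(w_j^k,x^k).
\]
Since $B\ge5\sqrt\kappa$, we have $\gamma\le\frac1{2L}$. Smoothness and $\langle e^k,g^k\rangle\le\|e^k\|^2+\frac14\|g^k\|^2$ then give
\[
F(y^k)\le F(x^k)-\frac\gamma2\|g^k\|^2+\gamma\|e^k\|^2.
\]
We combine these two inequalities with \eqref{eqa1} and \eqref{eqa4}. Since $B\gamma=3\eta$, the terms in $V_0$ cancel, and
\[
\sum_k\E\Big[BF(y^k)-\sum_{j=1}^J\beta_jF(w_j^k)\Big]\le\frac{\|\bar x-x^\star\|^2}{2\eta}+\Big(\frac{25}2J+6\Big)\eta Q-10\sqrt\kappa P\le\frac{\|\bar x-x^\star\|^2}{2\eta}.
\]
The last step holds because $(\frac{25}2J+6)\eta Q\le222\,\eta JLP=9.25\sqrt\kappa P$.

By \eqref{eqw}, Jensen's inequality and $F\ge0$, we have $\sum_kF(w_j^k)\le2^{j+1}F(\bar x)+\sum_kF(y^k)$. Also, $\|\bar x-x^\star\|^2\le\frac2\mu F(\bar x)$. Therefore
\[
\sum_k\E F(y^k)\le\Big(\sum_{j=1}^J2^{j+1}\beta_j+\frac1{\mu\eta}\Big)F(\bar x)=44J\sqrt\kappa\,F(\bar x).
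\]
We divide by $K\ge88J\sqrt\kappa$ and use convexity.
\end{proof}

\subsection{Duration of One Epoch}

\begin{lemma}\label{lem2}
The points $\sigma_t$ of the rounds of one epoch have a cover of weight at most $552J\sqrt\kappa$.
\end{lemma}

\begin{proof}
Fix a step $k$. Some task $(j,k)$ is finished exactly in the last round of this step. Choose one, and let $W_k$ be the set of steps during which it is open. Then $W_0=\{0\}$, and $W_k=\{k-2^j+1,\ldots,k\}$ for $k\ge1$.

Consider the rounds of the steps in $W_k$, except the very last round. The task $(j,k)$ is open and still unfinished after each of them. So all their slots went to tasks $(j',k')$ with $j'\le j$ and $k'\in W_k$. These tasks need at most
\[
\sum_{j'\le j}2^{j-j'}b_{j'}\le b_j+4^j\le5b_j
\]
slots, where we used $4^J\le4n$ for $j=J$. Hence the points $\sigma_t$ of these rounds are covered by five intervals with $b_j$ elements. Each has weight $\sqrt{\min(b_j,\kappa)}\le2^j$. Adding a singleton for the last round, we cover all the rounds of $W_k$ with weight at most $6\cdot2^j$.

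For $k\ge1$, the sets $W_k$ are dyadic intervals shifted by one, so any two of them are nested or disjoint. The maximal ones partition $\{1,\ldots,K-1\}$, and contribute a weight of at most $6(K-1)$. Step $0$ contributes at most $6\cdot2^J$. The total is at most $6(K+2^J)\le552J\sqrt\kappa$.
\end{proof}

Suppose that exactly $E$ epochs are completed within the $T$ rounds. This number is deterministic. Append rounds to the schedule until epoch $E+1$ is completed. Lemma~\ref{lem2} gives $\cH(\bs)\le552J\sqrt\kappa\,(E+1)$, and Lemma~\ref{lem1} gives $\E F(\hat x)\le2^{-E}F(x^0)$. Since $552/\ln2<800$, Theorem~\ref{theo1} follows.

\section{Proof of Theorem~\ref{theo2}}

We use a chain in the manner of Nesterov \cite{nes04}, with odd and even links held by different clients as in \cite{arj15}. The new point is that the links have unequal lengths, which are read off an optimal cover of the schedule.

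\subsection{The Hard Instance}

Take an optimal cover. By trimming its intervals, we can suppose that they are disjoint. There are at most $\cH$ of them. Cut each interval with $b$ elements into at most $32$ intervals with at most $\lceil b/32\rceil$ elements. The rounds whose points $\sigma_t$ lie in one such piece, if there are any, form a \emph{phase} with parameter $b$. There are at most $\min(T,32\cH)$ phases. In a phase with parameter $b$,
\begin{equation}
\text{the rounds after the first have fewer than $b/32$ slots in total.}\label{eqphase}
\end{equation}

The chain has nodes $0,\ldots,N$, and link $l$ joins the nodes $l-1$ and $l$. The first $h$ links are assigned to the first phase, the next $h$ to the second, and so on. Thus $N\le hT$, and we take $d\ge2N$. The nodes are placed on distinct coordinates $\pi(0),\ldots,\pi(N)$, chosen uniformly at random.

Fix two disjoint sets of $n':=\lfloor n/2\rfloor\ge n/3$ clients, one for the odd links and one for the even links. A link $l$ whose phase has parameter $b$ is held by a uniformly random group $G_l$ of $\lceil n'/b\rceil$ clients from its set. All these choices are independent. Since $b\le n$,
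\begin{equation}
\mathrm{Prob}(i\in G_l)\le\frac1b+\frac1{n'}\le\frac4b,\qquad\frac n{|G_l|}\le3b.\label{eqgroup}
\end{equation}
Define the length $\theta_l>0$ of this link by $\sinh^2(\theta_l/2)=6b/\kappa$. Set $\tau_l:=\tanh(\theta_l/2)$ for $1\le l\le N$, and $\tau_0=\tau_{N+1}:=1$. With $a_l:=\tau_l+\tau_{l+1}$ and $u_l:=x_{\pi(l)}/\sqrt{a_l}$, let
\[
f_i(x):=\mu\Bigg[\frac12\|x\|^2-2u_0+\sum_{l:\,i\in G_l}\frac n{|G_l|}\,\frac{(u_l-u_{l-1})^2}{2\sinh\theta_l}\Bigg].
\]

This function is $\mu$-strongly convex. The links of one client involve disjoint pairs of coordinates. Since $\tau_l\sinh\theta_l=2\sinh^2(\theta_l/2)$, each term of the sum has a Hessian of norm
\[
\frac n{|G_l|\sinh\theta_l}\Big(\frac1{a_{l-1}}+\frac1{a_l}\Big)\le\frac{3b}{\sinh^2(\theta_l/2)}=\frac\kappa2\le\kappa-1.
\]
So $f_i$ is $L$-smooth.

The minimizer of $f$ is zero outside the chain, and $u_l^\star=\exp(-\theta_1-\cdots-\theta_l)$ on it. Indeed, $\tanh(\theta/2)=(\cosh\theta-1)/\sinh\theta$ gives
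\[
\tau_lu_l^\star+\frac{u_l^\star-u_{l-1}^\star}{\sinh\theta_l}=-u_l^\star\quad(l\ge1),\qquad\tau_{l+1}u_l^\star+\frac{u_l^\star-u_{l+1}^\star}{\sinh\theta_{l+1}}=u_l^\star\quad(l<N).
\]
Together with $\tau_0=\tau_{N+1}=u_0^\star=1$, these identities show that all the derivatives $\partial f/\partial u_l$ vanish. It follows that $F(0)=\mu$, and $\|x^\star\|^2\le2$ by strong convexity. Let $\vartheta:=\sum_l\theta_l$. Since $a_N\ge1$, strong convexity also gives
\begin{equation}
x_{\pi(N)}=0\quad\Longrightarrow\quad F(x)\ge\tfrac12e^{-2\vartheta}F(0).\label{eqgap}
\end{equation}
If $b\le\kappa$, then $\theta_l\le2\sqrt{6b/\kappa}$. If $b>\kappa$, then $e^{\theta_l}\le2+4\sinh^2(\theta_l/2)\le26n/\kappa$. In both cases $\theta_l\le\Lambda\sqrt{\min(b,\kappa)/\kappa}$, so that
\begin{equation}
\vartheta\le32h\Lambda\,\cH/\sqrt\kappa.\label{eqtheta}
\end{equation}

\subsection{Algorithms of Class (A)}

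We define a link index called the \emph{front}, initially equal to $1$. If the front is $l$ and a round requests a pair in $G_l\times\{\pi(l)\}$, we say that link $l$ is \emph{crossed}, and the front becomes $l+1$ after this round.

While the front is $l$, we have $Z\subseteq\{\pi(0),\ldots,\pi(l-1)\}$. Indeed, $\nabla f_i$ preserves this support if $i\notin G_l$. If $i\in G_l$, then $i\notin G_{l+1}$, so $\nabla f_i$ preserves this support enlarged by $\pi(l)$. The claim follows by induction over the rounds. In particular, $\hat x_{\pi(N)}=0$ unless link $N$ is crossed.

Let $\mathcal G_l$ be generated by the randomness of the algorithm, $\pi(0),\ldots,\pi(l)$ and $G_1,\ldots,G_l$. The round in which link $l$ is crossed is $\mathcal G_l$-measurable. Let the links $l-1$ and $l$ be assigned to the same phase, with parameter $b$. On the event that link $l-1$ is crossed during this phase,
\begin{equation}
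\mathrm{Prob}(\text{link $l$ is crossed during this phase}\mid\mathcal G_{l-1})\le\tfrac14.\label{eqcross}
\end{equation}
Indeed, by \eqref{eqphase}, the remaining rounds of the phase request fewer than $bd/32$ pairs. By \eqref{eqgroup}, each pair lies in $G_l\times\{\pi(l)\}$ with conditional probability at most $\frac4b\cdot\frac2d$.

Call a phase \emph{blocked} if its last link has not been crossed when the phase ends. Suppose that all earlier phases are blocked. Then none of the $h$ links of the current phase is crossed before the phase starts, so it is blocked unless all of them are crossed during it. By \eqref{eqcross}, this has conditional probability at most $4^{1-h}\le\min(\frac14,\kappa^{-1/2})$. Hence
\begin{equation}
\mathrm{Prob}(\text{link $N$ is not crossed})\ge(1-4^{1-h})^{32\cH}\ge e^{-64\cH/\sqrt\kappa}.\label{eqblock}
\end{equation}
By \eqref{eqgap}, \eqref{eqtheta} and \eqref{eqblock}, the bound of the theorem holds on average over $\pi$ and the groups. So it holds for at least one instance.

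\subsection{Algorithms of Class (B)}

Following \cite{woo16}, we flatten the links near zero: we replace $(u_l-u_{l-1})^2$ by $\max(|u_l-u_{l-1}|-\delta,0)^2$. The functions remain $L$-smooth and $\mu$-strongly convex. As $\delta\to0$, the minimizer and the minimum of $f$ converge to those computed above. So we can fix $\delta>0$, independently of $d$, such that $0<\|x^\star\|\le2$ and
\begin{equation}
|u_N|\le\delta/2\quad\Longrightarrow\quad F(x)\ge\tfrac13e^{-2\vartheta}F(0).\label{eqgap2}
\end{equation}

We first study a \emph{truncated run}. In this run, while the front is $l$, all evaluations are answered with the links beyond $l$ removed. Link $l$ is crossed when the server selects a client in $G_l$. Before that happens, the server hears only from clients whose answers do not involve link $l$. Therefore its selections, up to and including the crossing round, agree with those it would make if link $l$ were also removed, and the latter are $\mathcal G_{l-1}$-measurable. The remaining rounds of the phase contain fewer than $b/32$ selections, so \eqref{eqgroup} again gives \eqref{eqcross}. Hence \eqref{eqblock} holds for the truncated run.

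We now compare it with the true run. While the front is $l$, call the nodes $l'\ge l$ \emph{hidden} from the server and from the clients outside $G_l$, and the nodes $l'>l$ hidden from the clients in $G_l$. An evaluation point, or the output, is \emph{lucky} if $|u_{l'}|>\delta/2$ for some node hidden from the machine that chose it. At a point that is not lucky, the removed links of that client vanish together with their gradients. So the two runs coincide if the truncated run has no lucky point.

In the truncated run, condition on the randomness of the algorithm, on the groups, and on the positions of the nodes that are not hidden from a given machine. The point chosen by this machine is then determined, while each hidden node is uniformly distributed over at least $d/2$ coordinates. A vector of norm at most $\rho$ has at most $4\rho^2/(\delta^2\min_la_l)$ entries large enough to make it lucky. By a union bound over the nodes and the at most $M+1$ points, a lucky point occurs with probability at most $C/d$, where $C$ does not depend on $d$. We choose $d$ so that $C/d\le\frac14e^{-64\cH/\sqrt\kappa}$, and conclude with \eqref{eqtheta}, \eqref{eqblock} and \eqref{eqgap2}.

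\section{Proofs of Theorems~\ref{theo3} and~\ref{theo4}}

\noindent\emph{Upper bounds.} By Lemma~\ref{lem1}, $\lceil\log_2\epsilon^{-1}\rceil$ epochs suffice. For each task $(j,k)$, in order of increasing $k$ and then $j$, we schedule rounds with at least $b_j$ slots in total, at the price $\bar\phi(b_j)$. At step $k$, the tasks $(j,k)$ are the open tasks of lowest levels. So, by induction, every step ends no later than the last round scheduled for it. An epoch has $K/2^j$ tasks of level $j$, and
\[
\frac K{2^j}\le\frac{90J\sqrt\kappa}{\sqrt{\min(b_j,\kappa)}}=90J\max\Big(1,\sqrt{\frac\kappa{b_j}}\Big).
\]
Each of the $J+1$ levels therefore costs at most $90J\Phi$ per epoch. This proves the first part of Theorem~\ref{theo3}.

On the Cantor schedule, each round serves exactly one task. An epoch has at most $2K$ rounds, and over these rounds
\[
\sum_t\sqrt{s_t}=JK+2^{-J}K\sqrt n\le90J^2\sqrt\kappa+90J\sqrt{\max(n,\kappa)}.
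\]
In round $t$, the server broadcasts at most two points, and $m_t\le2\sqrt{ns_t}$ clients each send at most $1+d\sqrt{s_t/n}$ reals. Summing over the rounds proves Theorem~\ref{theo4}(i).

\smallskip\noindent\emph{Lower bounds.} Let $\bs$ be $\epsilon$-sufficient, with $\epsilon\le\frac14e^{-2\Gamma}$. By Theorem~\ref{theo2},
\begin{equation}
\cH\ge\frac{\sqrt\kappa}\Gamma\ln\frac1{4\epsilon}\ge2\sqrt\kappa.\label{eqc1}
\end{equation}
Fix $b\in[n]$. We build a cover by repeatedly starting an interval with $b$ elements at the first uncovered $\sigma_t$. Between two consecutive starting points, the $s_t$ add up to at least $b$, so the numbers $\min(1,s_t/b)$ add up to at least $1$. Thus $\cH\le\sqrt{\min(b,\kappa)}\,\big(1+\sum_t\min(1,s_t/b)\big)$. With \eqref{eqc1}, this gives
\begin{equation}
\sum_t\min\Big(1,\frac{s_t}b\Big)\ge\frac{\cH}{2\sqrt{\min(b,\kappa)}}.\label{eqc2}
\end{equation}
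Since $\lceil b/s\rceil\le2\max(1,b/s)$, we have $\phi(s)\ge\frac12\bar\phi(b)\min(1,s/b)$. We sum over the rounds, apply \eqref{eqc2} and \eqref{eqc1}, and maximize over $b$. This proves the second part of Theorem~\ref{theo3}.

Finally, let $n\le\kappa$, and let the schedule take at most $q$ values. The segment $[0,\ln n]$ cannot be covered by $q$ open intervals of length $(\ln n)/q$. So there is a real $b'\in[1,n]$ such that $\max(s_t/b',b'/s_t)\ge n^{1/(2q)}$ for all $t$. With $b:=\lceil b'\rceil\le2b'$,
\[
\min\Big(1,\frac{s_t}b\Big)\le\min\Big(1,\frac{s_t}{b'}\Big)\le n^{-1/(4q)}\sqrt{\frac{s_t}{b'}}\le n^{-1/(4q)}\sqrt{\frac{2s_t}b}.
\]
By \eqref{eqc2}, $\sum_t\sqrt{s_t}\ge n^{1/(4q)}\cH/\sqrt8$. The Cauchy--Schwarz inequality now yields
\[
\mathrm{UpCom}\cdot\mathrm{Part}\ge\Big(\sum_t\frac{s_td}{m_t}\Big)\Big(\sum_tm_t\Big)\ge d\Big(\sum_t\sqrt{s_t}\Big)^2\ge\frac{d\,n^{1/(2q)}\cH^2}8,
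\]
and Theorem~\ref{theo4}(ii) follows from \eqref{eqc1}.

\end{document}
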